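\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\let\hat\widehat
\let\tilde\widetilde

\begin{document}
\title{Operator norm rates beyond the maximum degree\\ in Kronecker sum covariance models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a sparse precision matrix $\Theta=A^{-1}$ from a single subgaussian $n\times m$ matrix $X=Z_1A^{1/2}+B^{1/2}Z_2$ with unknown noise covariance $B$. For maximum degree $d$ and condition number $\kappa$, Zhou, Park and Shedden (2025) bound the relative operator norm error by $d\kappa^4\sqrt{\log m/n}$. We obtain $\kappa\sqrt{kd\log m/n}$ in polynomial time, where $k\le d$ is the pseudoarboricity of the graph and need not be known. For forests and planar graphs, this extends consistency from $d\ll\sqrt{n/\log m}$ to $d\ll n/\log m$, with no condition on the edge strengths. Throughout the range where the earlier bound is informative, a second estimator has error $\kappa\{\sqrt{(d+\log m)/n}+\rho\sqrt{\log m/n}\}$, where $\rho$ is the spectral radius of the graph of edges below the noise level. We prove matching minimax lower bounds for both rates.
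\end{abstract}

\section{Introduction}
Dependence graphs in neuroscience and genomics are often uneven. Some variables interact with many others, while most have only a few neighbors. The measurements also carry errors that are correlated across trials. An error bound that is linear in the maximum degree treats every variable as a hub, and says little about such data.

We work with the Kronecker sum model of \cite{RZ,ZPS}, in which one observes a single $n\times m$ matrix
\begin{equation}\label{model}
X=Z_1A^{1/2}+B^{1/2}Z_2 .
\end{equation}
Here $A\succ0$ and $B\succeq0$ are unknown. The entries of $Z_1$ and $Z_2$ are independent, with mean $0$, variance $1$ and $\psi_2$ norm at most $K\ge1$. The target is $\Theta=A^{-1}=(\theta_{ij})$. We keep the identifiability condition of those papers.

\textbf{(A1)} The trace of $A$ is known.

It provides estimators of $\tau_B=\tr(B)/n$ and of $A$:
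\[
\hat\tau=\frac{\norm X_F^2-n\tr(A)}{nm},\qquad \hat\Gamma=\frac1nX^TX-\hat\tau I_m .
\]
Let $G$ be the graph of nonzero off-diagonal entries of $\Theta$, and let $d$ bound its degrees, $1\le d<m$. Theorem 3.1 of Zhou, Park and Shedden \cite{ZPS} analyzes a nodewise corrected Lasso. When $\norm B_2=O(\norm A_2)$, it gives
\begin{equation}\label{old}
\norm{\hat\Theta-\Theta}_2/\norm\Theta_2=O_P\big(d\,\kappa^4(A)\sqrt{\log m/n}\big).
\end{equation}
That theorem allows $d$ up to order $n/\log m$, but \eqref{old} tends to zero only if $d\ll\sqrt{n/\log m}$. The minimax theory for noiseless data in terms of $d$ has the same limitation \cite{CLZ,RSZZ}.

\textbf{Beyond the maximum degree.} We show that the factor $d$ is needed only when $G$ has a subgraph of average degree comparable to $d$. In the range where \eqref{old} is informative, that subgraph must moreover consist of edges below the noise level. Under the same condition on $\norm B_2$, with $\kappa=\kappa(A)$ and $K$ constant, the bounds compare as follows.
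\begin{center}
\begin{tabular}{lll}
 & relative error & sample size\\ \hline
\cite{ZPS} & $\kappa^4d\sqrt{\log m/n}$ & small if $n\gg\kappa^8d^2\log m$\\[2pt]
Theorem \ref{thm:main} & $\kappa\sqrt{kd\log m/n}$ & small if $n\gg\kappa^2kd\log m$\\[2pt]
Theorem \ref{thm:weak} & $\kappa\sqrt{(d+\log m)/n}+\kappa\rho\sqrt{\log m/n}$ & valid if $n\ge C\kappa^4d^2\log m$
\end{tabular}
\end{center}
The parameters $k$ and $\rho$ are defined below, and neither exceeds $d$. Both theorems thus apply to every sparse $\Theta$. They also dispense with two conditions of \cite{ZPS}: the lower bounds on the effective and stable ranks of $B$, and the requirement that all nodewise regression vectors have comparable lengths.

\section{Models and methods}
Let $k=k(G)$ be the least positive integer such that the edges of $G$ can be oriented with at most $k$ edges leaving each vertex. This is the \emph{pseudoarboricity} of $G$. It is comparable to the largest average degree of a subgraph. Forests have $k=1$, planar graphs have $k\le3$, and graphs of treewidth $q$ have $k\le q$. A preferential attachment graph with $q$ edges per new vertex also has $k\le q$. In all these families the degrees are unbounded.

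Write $\norm D_{2,\infty}=\max_j\norm{De_j}_2$. The role of $k$ comes from the next proposition, a weighted form of the orientation argument that Hayes \cite{Hayes} used for adjacency matrices.

\begin{proposition}\label{prop:orient}
If $L$ has at most $k$ nonzero entries in each row, then
\begin{equation}\label{rows}
\norm L_2\le\sqrt k\,\norm L_{2,\infty}.
\end{equation}
If $D$ is symmetric and its graph has pseudoarboricity at most $k$, then $\norm D_2\le(1+2\sqrt k)\norm D_{2,\infty}$.
\end{proposition}
\begin{proof}
Cauchy--Schwarz in each row gives $\norm{Lx}_2^2\le k\sum_{i,j}L_{ij}^2x_j^2\le k\norm L_{2,\infty}^2\norm x_2^2$. For the second claim, write $D=\operatorname{diag}(D)+L+L^T$, where $L$ keeps $D_{ij}$ when the edge is oriented from $i$ to $j$.
\end{proof}

Our tuning parameters use three known bounds.

\textbf{(B)} The numbers $a>0$ and $1\le\nu\le\mu$ satisfy
\[
\lambda_{\min}(A)\ge a,\qquad a+\norm B_2+\frac{\sqrt{\log m}}{m}\norm A_F\le\nu a,\qquad \max_jA_{jj}\le\mu a .
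\]
The term involving $\norm A_F$ is the price of estimating $\tau_B$. It is at most $\norm A_2\sqrt{\log m/m}$.

We divide $X$ by $\sqrt a$ and \emph{take $a=1$ in all algorithms and upper bounds}. In the original units, our bounds apply to $a\norm{\hat\Theta-\Theta}_2$. This is the relative error, up to a constant, when $a\asymp\lambda_{\min}(A)$. For a large absolute constant $C_0$, set
\[
r=C_0K^2\sqrt{\frac{\log m}{n}},\qquad \ve_0=\nu r,\qquad \ve_1=\sqrt{\mu\nu}\,r,\qquad \delta=C_0K^2\nu\sqrt{\frac{d+\log m}{n}} .
\]

\textsc{Algorithm 1: Input $\hat\Gamma$ and $\eta=24\sqrt d\,\ve_1$}

\textbf{(1)} Form the matrix $\tilde\Theta$ whose $j$th column solves
\begin{equation}\label{clime}
\min\ \norm\theta_1\quad\text{subject to}\quad\norm{\hat\Gamma\theta-e_j}_\infty\le\ve_1 .
\end{equation}
\textbf{(2)} Let $S$ be a symmetric matrix minimizing $\norm{S-\tilde\Theta}_{2,\infty}$.

\textbf{(3)} Over variables $x_{ij}\ge0$, $i\ne j$, with $x_{ij}+x_{ji}\le1$, solve
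\begin{equation}\label{lp}
\min\ \max_i\sum_{j\ne i}x_{ij}\quad\text{subject to}\quad\sum_{i\ne j}(1-x_{ij}-x_{ji})S_{ij}^2\le\eta^2\ \text{ for all } j .
\end{equation}
\textbf{(4)} Obtain $\hat\Theta$ from $S$ by setting to zero each off-diagonal entry with $x_{ij}+x_{ji}<1/2$.

Steps 1 and 3 are linear programs and Step 2 is a second order cone program, even when $\hat\Gamma$ is indefinite. If a program has no solution, we return $0$.

\subsection{The pruning step}
Small column errors do not by themselves control the operator norm, since the falsely selected entries may form a dense subgraph. Steps 3 and 4 deal with this. The variable $x_{ij}$ is the fraction of the pair $\{i,j\}$ oriented from $i$ to $j$. The program looks for the lightest fractional orientation that accounts for every column of $S$ up to its statistical error.

\begin{proposition}\label{prop:prune}
If $S$ is symmetric and $\norm{S-\Theta}_{2,\infty}\le\eta$, then Steps 3 and 4 return a matrix with $\norm{\hat\Theta-\Theta}_2\le14\sqrt{k(G)}\,\eta$.
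\end{proposition}

\subsection{Refitting on a selected graph}
For smaller $d$, individual edges can be detected. The errors on the detected edges then largely cancel in the operator norm, once their bias has been removed. We remove it by a Newton--Schulz iteration restricted to the selected graph. The symbol $\circ$ denotes the entrywise product.

\textsc{Algorithm 2: Input $\hat\Gamma$ and $\tilde\Theta$ from \eqref{clime}}

\textbf{(1)} Compute $Y=\tilde\Theta+\tilde\Theta^T-\tilde\Theta^T\hat\Gamma\tilde\Theta$.

\textbf{(2)} Set $\hat M_{ij}=1$ if $i=j$ or $|Y_{ij}|>2\ve_0$, and $\hat M_{ij}=0$ otherwise.

\textbf{(3)} Starting from $U_0=\hat M\circ Y$, iterate $U_{t+1}=\hat M\circ(2U_t-U_t\hat\Gamma U_t)$. Return $\check\Theta=U_{\lceil\log_2m\rceil}$.

Neither algorithm splits the sample, which matters because the rows of $X$ are dependent.

\subsection{Notation and organization}
We write $\norm\cdot_2$, $\norm\cdot_F$ and $\norm\cdot_{\max}$ for the operator, Frobenius and entrywise maximum norms. The letters $C,c$ denote positive absolute constants whose values may vary, and $m\ge3$ throughout. Note that $\ve_0\le\delta\le\sqrt{2d}\,\ve_0$.

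Let $\theta_j=\Theta e_j$, and let $J_j$ be its support, so that $|J_j|\le2d$. The space of vectors supported on $J$ is $\R^J$. Put $E=\hat\Gamma-A$, $\norm u_A^2=u^TAu$ and $\norm u_\nu^2=u^TAu+(\nu-1)\norm u_2^2$. Since $a=1$,
\begin{equation}\label{norms}
\norm{\Theta u}_A\le\norm u_2\le\norm u_A,\qquad\norm u_\nu^2\le\nu\norm u_A^2,\qquad\norm{e_j}_\nu^2\le2\mu .
\end{equation}

\textbf{Organization.} Section \ref{sec:theory} states the theorems, derives the upper bounds from three lemmas, and discusses earlier work. Section \ref{sec:proofs} proves Proposition \ref{prop:prune} and the lemmas. Section \ref{sec:end} concludes, and Appendix \ref{app} proves the lower bounds.

\section{Theoretical properties}\label{sec:theory}
The first theorem covers degrees up to order $n/\log m$.

\begin{theorem}\label{thm:main}
Consider \eqref{model} under (A1) and (B), and suppose that $d\ve_1^2\le c$. With probability at least $1-m^{-2}$, Algorithm 1 satisfies
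\begin{equation}\label{main}
\norm{\hat\Theta-\Theta}_2\le CK^2\sqrt{\mu\nu}\,\sqrt{\frac{k(G)\,d\log m}{n}} .
\end{equation}
Suppose instead that Step 1 minimizes $\theta^T\hat\Gamma\theta-2e_j^T\theta$ over $(d+1)$-sparse vectors, and that $\eta=24\sqrt d\,\ve_0$. Then the condition $d\ve_0^2\le c$ suffices, and $\sqrt{\mu\nu}$ in \eqref{main} is replaced by $\nu$.
\end{theorem}

Call an edge of $G$ \emph{weak} if $|\theta_{ij}|\le4\ve_0$, and \emph{strong} otherwise. Let $\rho$ be the operator norm of the adjacency matrix of the weak edges. By \eqref{rows} and the degree bound, $\rho\le\min(d,2\sqrt{kd})$.

\begin{theorem}\label{thm:weak}
Consider \eqref{model} under (A1) and (B), and suppose that $d(\mu+\nu\norm A_2)r\le c$. With probability at least $1-m^{-2}$, Algorithm 2 satisfies
\begin{equation}\label{weak}
\norm{\check\Theta-\Theta}_2\le CK^2\nu\left(\sqrt{\frac{d+\log m}{n}}+\rho\sqrt{\frac{\log m}{n}}\right).
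\end{equation}
\end{theorem}

Algorithm 2 uses none of $d$, $k$ and $\rho$. For the lower bounds we return to the normalization of \cite{ZPS}. Let $\mathcal F$ be the set of symmetric $\Theta$ with spectrum in $[1/2,2]$ and $\tr(\Theta^{-1})=m$.

\begin{theorem}\label{thm:lower}
Let $Z_1,Z_2$ be Gaussian, let $B=bI_n$ with $b\ge0$ known, and let $\hat\Theta$ be any estimator.

(i) If $1\le k\le d$ and $kd\le cm$, there is $\Theta\in\mathcal F$ of degree at most $d$ and pseudoarboricity at most $k$ such that, with probability at least $1/4$,
\[
\norm{\hat\Theta-\Theta}_2\ge c\min\left\{1,\ (1+b)\sqrt{\frac{kd\log(m/(kd))}{n}}\right\}.
\]
(ii) If $m\ge C$, $d\le m/3$ and $(1+b)^2(d+\log m)\le n$, there is $\Theta\in\mathcal F$ of degree at most $d$, with all edges of magnitude at least $1/(16\sqrt d)$, such that, with probability at least $1/4$,
\[
\norm{\hat\Theta-\Theta}_2\ge c(1+b)\sqrt{(d+\log m)/n}.
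\]
\end{theorem}

\begin{remark}\rm
On $\mathcal F$ one can take $a=1/2$ and $\nu=\mu\asymp1+b$. Fix $\gamma>0$ and let $kd\le m^{1-\gamma}$, with $m$ large. Theorems \ref{thm:main} and \ref{thm:lower}(i) show that the minimax rate for degree $d$ and pseudoarboricity $k$ is
\[
\min\big\{1,\ (1+b)\sqrt{kd\log m/n}\big\}
\]
for every $n$ and $b$. (When $d\ve_1^2>c$, the estimator $I_m$ attains it.)

Both terms in \eqref{weak} are needed as well. In the range of Theorem \ref{thm:weak}, the matrices in part (ii) have no weak edge. For an integer $1\le\rho_0\le\min(d,m^{1/3})$, part (i) with $k$ and $d$ both set to $\rho_0$ gives the second term on the class $\rho\le\rho_0$.
\end{remark}

\begin{remark}\rm
If $\norm B_2=O(\norm A_2)$, then (B) holds with $a\asymp\lambda_{\min}(A)$ and $\nu=\mu\asymp\kappa(A)$. This gives the table in the introduction. The first power of $\kappa(A)$ is optimal under this condition. To see this, append an isolated variable of variance $1+b$ to the models of Theorem \ref{thm:lower}, and rescale. Then $\norm B_2\le\norm A_2$ and $\kappa(A)\asymp1+b$.

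The factor $\nu$ can be much smaller than $\kappa(A)$. If $\kappa(A)\le\sqrt{m/\log m}$, one can take $\nu\asymp1+\norm B_2\norm\Theta_2$.
\end{remark}

\subsection{Proof sketch of Theorems \ref{thm:main} and \ref{thm:weak}}
Theorem \ref{thm:main} combines Proposition \ref{prop:prune} with an $\ell_2$ bound for each column. The next two lemmas supply that bound. All three lemmas assume \eqref{model}, (A1) and (B).

\begin{lemma}\label{lem:dev}
Suppose that $r\le1$. There is an event $\mathcal B_0$ of probability at least $1-3m^{-5}$ on which
\begin{gather}
|\hat\tau-\tau_B|\le CK^2(\nu-1)/\sqrt n,\label{tau}\\
\norm{E\Theta}_{\max}\le\ve_1,\qquad\norm{\Theta E\Theta}_{\max}\le\ve_0,\label{max}\\
|u^TEv|\le\sqrt s\,r\,\norm u_\nu\norm v_\nu\quad\text{whenever } u,v\in\R^J \text{ and } |J|\le s\le r^{-2}.\label{sparse}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:col}
Let $\Delta=\tilde\Theta-\Theta$ and suppose that $d\ve_1^2\le c$. On $\mathcal B_0$,
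\[
\norm\Delta_{2,\infty}\le12\sqrt d\,\ve_1,\qquad\max_j\norm{\Delta e_j}_1\le36d\ve_1,\qquad\norm{\hat\Gamma\Delta}_{\max}\le2\ve_1 .
\]
For the sparse minimizer in Theorem \ref{thm:main}, $\norm\Delta_{2,\infty}\le12\sqrt d\,\ve_0$ on $\mathcal B_0$ as soon as $d\ve_0^2\le c$.
\end{lemma}

For Theorem \ref{thm:weak}, the leading error is $\Theta E\Theta$ restricted to the diagonal and the strong edges. Let $M$ be the nonrandom $0$--$1$ matrix that indicates these positions. The next lemma bounds this leading term, and also the interaction between $E$ and the iterates.

\begin{lemma}\label{lem:mask}
Suppose that $dr^2\le1$. There is an event $\mathcal B_1\subset\mathcal B_0$ of probability at least $1-5m^{-5}$ on which
\begin{gather}
\norm{M\circ(\Theta E\Theta)}_2\le\delta,\label{mask}\\
|u^TEv|\le\delta\norm u_A\norm v_A\quad\text{for all } i,j \text{ and all } u,v\in\R^{J_i}+\R^{J_j}+\Theta\R^{J_i}.\label{local}
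\end{gather}
\end{lemma}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:weak}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on $\mathcal B_0$. The matrix $\Theta$ is a competitor in Step 2, so Lemma \ref{lem:col} gives $\norm{S-\Theta}_{2,\infty}\le2\norm\Delta_{2,\infty}\le\eta$ for either version of Step 1. Now apply Proposition \ref{prop:prune}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Put $\alpha=\norm A_2\ge1$. The hypothesis gives $d\mu r\le c$ and $\alpha d\ve_0\le c$. Hence all three lemmas apply and $\delta\le1$. Work on $\mathcal B_1$.

\emph{Selection.} Expanding $\tilde\Theta=\Theta+\Delta$ gives
\[
Y-\Theta=-\Theta E\Theta-\Delta^TE\Theta-\Theta E\Delta-\Delta^T\hat\Gamma\Delta .
\]
By \eqref{max} and Lemma \ref{lem:col}, $\norm{Y-\Theta}_{\max}\le\ve_0+144d\ve_1^2=\ve_0(1+144d\mu r)\le2\ve_0$. So $\hat M$ selects every strong edge and no pair outside $G$. Consequently $D_t=U_t-\Theta$ is symmetric, $D_te_j\in\R^{J_j}$ for all $j$, and $\norm{D_0}_{\max}\le4\ve_0$.

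\emph{The recursion.} Write $D=D_t$. Since $2U_t-U_tAU_t=\Theta-DAD$,
\begin{equation}\label{rec}
D_{t+1}=D_*-\hat M\circ\big(DAD+DE\Theta+\Theta ED+DED\big),
\end{equation}
where $D_*=\hat M\circ(\Theta-\Theta E\Theta)-\Theta$. We have $\norm{D_*}_{\max}\le4\ve_0$. The matrix $D_*+M\circ(\Theta E\Theta)$ is the restriction of $D_*$ to the weak edges. Thus \eqref{mask} gives $\norm{D_*}_2\le\delta+4\ve_0\rho$.

\emph{Entries.} We claim that $\norm{D_t}_{\max}\le5\ve_0$ for all $t$. If this holds for $D$, then
\[
\norm D_{2,\infty}\le5\sqrt{2d}\,\ve_0,\qquad\zeta:=\max_j\norm{De_j}_A\le8\sqrt{\alpha d}\,\ve_0 .
\]
By \eqref{local} and $\norm{\theta_j}_A\le1$, each entry of the bracket in \eqref{rec} has magnitude at most
\[
\zeta^2+2\delta\zeta+\delta\zeta^2\le C\alpha d\ve_0^2\le\ve_0 .
\]
The claim follows by induction.

\emph{Contraction.} Every row and column of $\hat M$ has at most $2d$ ones. By \eqref{rows},
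\[
\norm{\hat M\circ(DAD)}_2\le\sqrt{2d}\,\norm D_2\,\alpha\norm D_{2,\infty}\le10\alpha d\ve_0\norm D_2\le\tfrac12\norm D_2 .
\]
Row $i$ of $\hat M\circ(DE\Theta)$ is supported on $J_i$. By \eqref{local} and \eqref{norms}, its length is at most
\[
\sup\big\{|(De_i)^TE\Theta w|:\ w\in\R^{J_i},\ \norm w_2=1\big\}\le\delta\zeta .
\]
Applying \eqref{rows} to the transpose shows that each of the two cross terms in \eqref{rec} has operator norm at most $\sqrt{2d}\,\delta\zeta\le\delta$. Summing entries along rows gives $\norm{\hat M\circ(DED)}_2\le2d\delta\zeta^2\le\delta$. Therefore
\[
\norm{D_{t+1}}_2\le4\delta+4\ve_0\rho+\tfrac12\norm{D_t}_2 .
\]
Since $\norm{D_0}_2\le8d\ve_0$ and $d<m$, we obtain $\norm{\check\Theta-\Theta}_2\le8\delta+8\ve_0\rho+8\ve_0$. This proves \eqref{weak}.
\end{proof}

\subsection{Related work and discussions}
The closest results are Theorem 3.1 of \cite{ZPS} and its Gaussian precursor \cite{PSZ}. They build on Loh and Wainwright \cite{LW12} and Rudelson and Zhou \cite{RZ}. See also \cite{BRT} for minimax errors-in-variables regression and \cite{FJSZ} for likelihood methods with noisy data. The bound \eqref{old} is obtained through the matrix $\ell_1$ norm. That norm is wasteful at a hub: a star with $d$ entries of size $\ve$ has $\ell_1$ norm $d\ve$ but operator norm $\sqrt d\,\ve$.

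For noiseless data, Cai, Liu and Zhou \cite{CLZ} and Ren et al.\ \cite{RSZZ} establish operator norm rates of order $d\sqrt{\log m/n}$. This is the case $k\asymp d$, $b=0$ of our rate. Other bounds involve the square root of the total number of edges \cite{RBLZ}, or the minimum of this quantity and $d$ under a signal strength condition \cite{LW17}. They help for a single star, but not for a connected graph with $m\gg n$. Ren et al.\ also show that single entries cannot in general be estimated faster than $d\log m/n$. This is why Algorithm 1 avoids entrywise bounds. El Karoui \cite{EK} measured the sparsity of \emph{covariance} matrices through their adjacency matrices, in a setting where entrywise bounds are available for all $d$. We are not aware of earlier bounds of the form \eqref{main} or \eqref{weak} for precision matrices, even when $B=0$.

Several ingredients are borrowed. Program \eqref{clime} is CLIME \cite{CLL} applied to $\hat\Gamma$. The matrix $Y$ is a de-sparsified estimator as in \cite{JvdG}, and thresholding after bias removal appears in \cite{RSZZ}. Fractional orientations arise in the dual of the densest subgraph program \cite{Cha}. The sampling argument in Lemma \ref{lem:col} is Oliveira's transfer principle \cite{Oli}. Masked sample covariances were studied for independent rows in \cite{LV,CGT}, and the Gaussian comparison in Lemma \ref{lem:mask} follows \cite{ALM}. Our lower bound mixes over supports and tests one row at a time, as Cai and Zhou \cite{CZ} do. Here the test concerns the sign of a row rather than its presence, and this lets the argument cover every sample size.

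\section{Proof of Proposition \ref{prop:prune} and Lemmas \ref{lem:dev}--\ref{lem:mask}}\label{sec:proofs}
We use three published results. For a random matrix $H$, write $\norm H_{L_p}=(\E\norm H_2^p)^{1/p}$.

\textbf{(F1)} (Hanson--Wright inequality \cite{RV}.) Let $z$ have independent centered entries of variance $1$ and $\psi_2$ norm at most $K$. For a fixed matrix $Q$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
|z^TQz-\tr Q|\le CK^2\big(\norm Q_F\sqrt x+\norm Q_2\,x\big).
\]
\textbf{(F2)} (\cite[Lemma 4.6]{LT}.) Let $(\xi_i)$ and $(\xi_i')$ each be a sequence of independent symmetric variables. Suppose that $\mathbb P(|\xi_i|>t)\le L\,\mathbb P(|\xi_i'|>t)$ for all $i$ and $t>0$, where $L\ge1$. Then $\norm{\sum\xi_iH_i}_{L_p}\le L\norm{\sum\xi_i'H_i}_{L_p}$ for fixed matrices $H_i$ and $p\ge1$.

\textbf{(F3)} (\cite[Theorem 3.1]{BvH}.) Let $W$ be an $m\times m$ matrix of independent standard normal variables. If a $0$--$1$ matrix $M$ has at most $2d$ ones in each row and column, then $\E\norm{M\circ W}_2\le C\sqrt{d+\log m}$.

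\begin{proof}[Proof of Proposition \ref{prop:prune}]
Orient $G$ with out-degrees at most $k$, and let $x^*_{ij}$ indicate an edge from $i$ to $j$. For $x^*$, the sum in the $j$th constraint of \eqref{lp} runs over the non-neighbors of $j$. There $\theta_{ij}=0$, so the sum is at most $\eta^2$. Hence $x^*$ is feasible, and an optimal $x$ has $\sum_jx_{ij}\le k$ for all $i$.

A retained pair has $\max(x_{ij},x_{ji})\ge1/4$. Orient it from $i$ to $j$ if $x_{ij}$ is the larger value, breaking ties arbitrarily. At most $4k$ retained pairs then leave each vertex. So the graph of $\hat\Theta-\Theta$ has pseudoarboricity at most $5k$.

A deleted pair has $1-x_{ij}-x_{ji}>1/2$, and all terms in the constraint are nonnegative. Thus $\norm{\hat\Theta-S}_{2,\infty}\le\sqrt2\,\eta$. Proposition \ref{prop:orient} now gives
\[
\norm{\hat\Theta-\Theta}_2\le(1+2\sqrt{5k})(1+\sqrt2)\eta\le14\sqrt k\,\eta .\qedhere
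\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
Let $z\in\R^{2nm}$ list the entries of $Z_1$ and $Z_2$. Then $\norm X_F^2=z^TQz$, where $Q$ has the same nonzero eigenvalues as $A\otimes I_n+I_m\otimes B$. Hence $\norm Q_2\le h$ and $\norm Q_F\le\sqrt n\,h$, where
\[
h=\norm A_F+\sqrt m\,\norm B_2\le m(\nu-1)/\sqrt{\log m}.
\]
Since $r\le1$, (F1) with $x=6\log m\le n$ gives \eqref{tau} outside an event of probability $m^{-5}$.

Put $E_0=X^TX/n-A-\tau_BI$. For fixed $u$ we have $Xu=Lz$, where
\[
LL^T=(u^TAu)I_n+\norm u_2^2B\preceq\norm u_\nu^2I_n .
\]
Let $V$ be a fixed subspace of dimension $q$, and let $q+x\le n$. Apply (F1) to $Q=L^TL$ at each point of a $1/4$-net of the unit sphere of $(V,\norm\cdot_\nu)$. The net can be chosen with at most $9^q$ points, and the norm of a symmetric form is at most twice its largest absolute value on the net. So, with probability at least $1-2e^{-x}$,
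\begin{equation}\label{sub}
|u^TE_0v|\le CK^2\sqrt{(q+x)/n}\,\norm u_\nu\norm v_\nu\qquad\text{for all } u,v\in V .
\end{equation}
We have $E=E_0-(\hat\tau-\tau_B)I$ and $(\nu-1)|u^Tv|\le\norm u_\nu\norm v_\nu$. Under \eqref{tau}, therefore, \eqref{sub} also holds for $E$, with a larger $C$.

Take $x=10\log m$ and all spans of two vectors among the $e_i$ and $\theta_j$. With \eqref{norms}, this gives \eqref{max}. Next take $V=\R^J$ and $x=(|J|+7)\log m$, for all $J$ with $1\le|J|\le r^{-2}$. This gives \eqref{sparse}. Each union bound costs at most $m^{-5}$, and $q+x\le n$ holds in both cases when $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:col}]
Let $u=\Delta e_j$; we may assume $u\ne0$. By \eqref{max}, $\theta_j$ is feasible in \eqref{clime}. Thus $\norm{\hat\Gamma u}_\infty\le2\ve_1$ and $\norm{u_{J_j^c}}_1\le\norm{u_{J_j}}_1$. It follows that
\begin{equation}\label{cone}
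\norm u_1\le3\sqrt d\,\norm u_2,\qquad u^T\hat\Gamma u\le6\sqrt d\,\ve_1\norm u_2 .
\end{equation}
Let $s=\lceil2d\mu/\nu\rceil$, so that $2\le s\le3d\mu/\nu\le r^{-2}$. Set $P=E+\sqrt s\,r(A+(\nu-1)I)$. By \eqref{sparse}, $v^TPv\ge0$ for all $s$-sparse $v$, and $P_{ii}\le4\sqrt s\,r\mu$.

Take $v$ to be the average of $s$ independent random vectors, each equal to $\norm u_1\operatorname{sign}(u_i)e_i$ with probability $|u_i|/\norm u_1$. Averaging over $v$ gives
\[
0\le(1-1/s)\,u^TPu+s^{-1}\norm u_1^2\max_iP_{ii}.
\]
Hence $u^TPu\ge-8r\mu\norm u_1^2/\sqrt s$. By \eqref{norms} and \eqref{cone},
\[
u^TEu\ge-\big(\sqrt s\,r\nu+72dr\mu/\sqrt s\big)\norm u_A^2\ge-53\sqrt d\,\ve_1\norm u_A^2\ge-\tfrac12\norm u_A^2 .
\]
So $u^T\hat\Gamma u\ge\norm u_2^2/2$, and \eqref{cone} gives the stated bounds.

For the sparse minimizer, \eqref{sparse} with $s=4d$ shows that $v^T\hat\Gamma v\ge\norm v_A^2/2$ for all $4d$-sparse $v$. In particular, the minimum is attained. The vectors $u$ and $\theta_j$ are supported on a common set of size at most $4d$. Comparing objective values gives
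\[
\tfrac12\norm u_A^2\le u^T\hat\Gamma u\le-2u^TE\theta_j\le4\sqrt d\,\ve_0\norm u_A .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mask}]
There are $m^2$ subspaces in \eqref{local}, each of dimension at most $6d$. So \eqref{local} follows from \eqref{tau}, \eqref{norms} and \eqref{sub} with $x=8\log m$, outside an event of probability $m^{-5}$.

By \eqref{rows}, $\norm{M\circ\Theta^2}_2\le\sqrt{2d}$. In view of \eqref{tau}, it remains to show that, with probability at least $1-m^{-5}$,
\begin{equation}\label{goal}
\norm{M\circ(\Theta E_0\Theta)}_2\le CK^2\nu\sqrt{(d+\log m)/n}.
\end{equation}
The matrix $V(z)=X\Theta$ is linear in $z$. Define the bilinear map
\[
H(z,z')=M\circ\big(V(z)^TV(z')\big)=\sum_{i,j}z_iz_j'H_{ij}.
\]
Then $nM\circ(\Theta E_0\Theta)=\sum_{i\ne j}z_iz_jH_{ij}+\sum_i(z_i^2-1)H_{ii}$. Let $p=5\log m$, let $z'$ be an independent copy of $z$, and let $g,g'$ be independent standard Gaussian vectors.

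\emph{Comparison with Gaussian variables.} The off-diagonal sum is four times the average of $\sum_{i\in T,j\notin T}z_iz_jH_{ij}$ over all index sets $T$. For fixed $T$, replacing $z_j$ by $z_j'$ leaves the law of this sum unchanged. The resulting sum is a conditional expectation of $H(z,z')$. So the off-diagonal sum has $L_p$ norm at most $4\norm{H(z,z')}_{L_p}$. Symmetrization and (F2), applied conditionally to $z$ and then to $z'$, bound this by $CK^2\norm{H(g,g')}_{L_p}$.

The variables $z_i^2-1$ are centered with $\psi_1$ norm at most $CK^2$, while $\mathbb P(|g_ig_i'|>t)\ge ce^{-Ct}$. Symmetrization and (F2) bound the $L_p$ norm of the diagonal sum by $CK^2\norm{\sum_ig_ig_i'H_{ii}}_{L_p}$. The last sum is the conditional expectation of $H(g,g')$ given the products $g_ig_i'$. Altogether,
\begin{equation}\label{gauss}
n\norm{M\circ(\Theta E_0\Theta)}_{L_p}\le CK^2\norm{H(g,g')}_{L_p}.
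\end{equation}

\emph{The Gaussian case.} By Jensen's inequality, enlarging the covariance of a centered Gaussian vector in the semidefinite order cannot decrease the mean of a convex function. The covariance of $\operatorname{vec}V(g)$ is $\Theta\otimes I_n+\Theta^2\otimes B\preceq\nu I$. Hence
\[
\norm{H(g,g')}_{L_p}\le\nu\norm{M\circ(W_1^TW_2)}_{L_p},
\]
where $W_1,W_2$ are independent standard Gaussian $n\times m$ matrices.

Given $W_2$, the rows of $M\circ(W_1^TW_2)$ are independent and Gaussian. On its support, each row has covariance at most $\sigma^2I$, where $\sigma=\max_i\norm{(W_2)_{\cdot J_i}}_2$. With $W$ as in (F3), the same comparison gives
\[
\norm{M\circ(W_1^TW_2)}_{L_p}\le\norm\sigma_{L_p}\norm{M\circ W}_{L_p}.
\]
We have $\E\norm{(W_2)_{\cdot J_i}}_2\le\sqrt n+\sqrt{2d}$, so Gaussian concentration yields $\norm\sigma_{L_p}\le C\sqrt n$. Together with (F3), it also yields $\norm{M\circ W}_{L_p}\le C\sqrt{d+\log m}$. Insert these bounds in \eqref{gauss} and apply Markov's inequality to obtain \eqref{goal}.
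\end{proof}

\section{Conclusion}\label{sec:end}
In the Kronecker sum model, hubs alone cost a factor $\sqrt d$ in the operator norm. The remaining factor in the classical rate is due to dense subgraphs. For $d$ up to order $\sqrt{n/\log m}$, only the weak edges of those subgraphs contribute. We leave two questions open. One is whether \eqref{weak} persists for larger $d$. The other is whether the factor $\nu$ in Theorem \ref{thm:main} can be attained in polynomial time over the whole range when $\mu\gg\nu$.

\begin{thebibliography}{99}\small
\bibitem{ALM} R. Adamczak, R. Lata\l a and R. Meller. Hanson--Wright inequality in Banach spaces. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 2020.
\bibitem{BvH} A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
\bibitem{BRT} A. Belloni, M. Rosenbaum and A. Tsybakov. Linear and conic programming estimators in high-dimensional errors-in-variables models. \emph{J. R. Stat. Soc. B} 79, 2017.
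\bibitem{CLL} T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 2011.
\bibitem{CLZ} T. Cai, W. Liu and H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \emph{Ann. Statist.} 44, 2016.
\bibitem{CZ} T. Cai and H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.} 40, 2012.
\bibitem{Cha} M. Charikar. Greedy approximation algorithms for finding dense components in a graph. \emph{APPROX}, 2000.
\bibitem{CGT} R. Chen, A. Gittens and J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Inf. Inference} 1, 2012.
\bibitem{EK} N. El Karoui. Operator norm consistent estimation of large-dimensional sparse covariance matrices. \emph{Ann. Statist.} 36, 2008.
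\bibitem{FJSZ} R. Fan, B. Jang, Y. Sun and S. Zhou. Precision matrix estimation with noisy and missing data. arXiv:1904.03548, 2019.
\bibitem{Hayes} T. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. \emph{FOCS}, 2006.
\bibitem{JvdG} J. Jankov\'a and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electron. J. Stat.} 9, 2015.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LV} E. Levina and R. Vershynin. Partial estimation of covariance matrices. \emph{Probab. Theory Related Fields} 153, 2012.
\bibitem{LW12} P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 2012.
\bibitem{LW17} P.-L. Loh and M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45, 2017.
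\bibitem{Oli} R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016; extended version arXiv:1312.2903.
\bibitem{PSZ} S. Park, K. Shedden and S. Zhou. Non-separable covariance models for spatio-temporal data, with applications to neural encoding analysis. arXiv:1705.05265, 2017.
\bibitem{RSZZ} Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43, 2015.
\bibitem{RBLZ} A. Rothman, P. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. \emph{Electron. J. Stat.} 2, 2008.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{RZ} M. Rudelson and S. Zhou. Errors-in-variables models with dependent measurements. \emph{Electron. J. Stat.} 11, 2017.
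\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{ZPS} S. Zhou, S. Park and K. Shedden. Kronecker sum covariance models for spatio-temporal data. arXiv preprint, February 2025.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app}
In this appendix put $\nu=1+b$. The rows of $X$ are independent $N(0,\Theta^{-1}+bI)$ vectors.

\subsection{Part (i)}
Let $L=m/(kd)$, which exceeds a large absolute constant. For a small absolute constant $c_1\le1/4$, set
\[
\beta=c_1\min\big\{(kd)^{-1/2},\ \nu\sqrt{\log L/n}\big\}.
\]

\textbf{The prior.} Take $N=\lfloor m/8\rfloor$ vertices, called children, and $k$ groups of $s=\lceil2N/d\rceil\le3N/d$ vertices, called hubs. Together these are $m_1\le3N+k\le m/2$ vertices. Join each child to one hub in each group, uniformly among the assignments in which no hub has more than $d$ children. Give the children independent uniform signs $\xi_l$. Let $H$ be the signed adjacency matrix, with sign $\xi_l$ on all edges of child $l$.

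The graph has degree at most $d$, and orienting edges from children to hubs shows that its pseudoarboricity is at most $k$. It is bipartite, so the spectrum of $H$ is symmetric and $\norm H_2\le\sqrt{kd}$. Define
\[
\Theta=\operatorname{diag}\big(I_{m_1}-\beta H,\ \omega^{-1}I_{m-m_1}\big),
\]
with $\omega$ chosen so that $\tr(\Theta^{-1})=m$. The trace of $(I-\beta H)^{-1}$ lies in $[m_1,16m_1/15]$. Hence $\omega\in[14/15,1]$ and $\Theta\in\mathcal F$.

\textbf{Reduction to one sign.} Let $v$ be the indicator of the hubs divided by $\sqrt{ks}$. For each child, $(\Theta v)_l=-\xi_l\beta\sqrt{k/s}$. Let $\hat\xi_l$ be the sign of $-(\hat\Theta v)_l$, and let $\phi$ be the fraction of children with $\hat\xi_l\ne\xi_l$. Then
\[
\norm{\hat\Theta-\Theta}_2^2\ge\phi N\beta^2k/s\ge\phi\,\beta^2kd/3 .
\]
Fix $l$, and condition on the hubs and signs of all other children. Let $P_\pm$ be the conditional law of $X$ given $\xi_l=\pm1$. We show below that the total variation distance between $P_+$ and $P_-$ is at most $1/4$. It follows that $\E\phi\ge3/8$, so $\mathbb P(\phi\ge1/8)\ge1/4$ under the prior. This proves (i).

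\textbf{The two mixtures.} In each group, at most $N/d\le s/2$ hubs already have $d$ children. The set $J$ of hubs of $l$ consists of independent uniform choices among the remaining hubs, one from each group.

Let $P_0$ be the law of $X$ when $l$ has no edges, and let $\omega_0$ be the corresponding value of $\omega$. Let $H_0$ be $H$ with row and column $l$ deleted. Put
\[
R=(I-\beta H_0)^{-1},\qquad w_J=\beta\mathbf 1_J,\qquad\sigma_J=(1-w_J^TRw_J)^{-1},
\]
and extend vectors by zero where needed. We have $0\le\sigma_J-1\le Ck\beta^2$. By block inversion, attaching $l$ to $J$ with sign $\pm$ changes the first block of $\Theta^{-1}$ by
\[
\sigma_J(e_l\pm Rw_J)(e_l\pm Rw_J)^T-e_le_l^T .
\]
The trace of this matrix does not depend on the sign and lies in $[0,Ck\beta^2]$. So $\omega=\omega_J$ does not depend on the sign, and $|\omega_J-\omega_0|\le Ck\beta^2/m$.

After whitening by the row covariance of $P_0$, the change in the first block becomes
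\[
D_J^\pm=\nu^{-1}\big\{\sigma_J(e_l\pm p_J)(e_l\pm p_J)^T-e_le_l^T\big\},\qquad p_J=\sqrt\nu\,(R+bI)^{-1/2}Rw_J .
\]
Here $p_J\perp e_l$ and $\norm{p_J}_2^2\le Ck\beta^2$. In particular, $\norm{D_J^\pm}_2<1$ when $c_1$ is small.

\textbf{The second moment.} If $f_D$ is the $N(0,I+D)$ density and $\norm D_2,\norm{D'}_2<1$, a Gaussian integral gives $\int f_Df_{D'}/f_0=\det(I-DD')^{-1/2}$. Let $J'$ be an independent copy of $J$, and let $x=p_J^Tp_{J'}$. We can write $D_J^\pm=F_JT_JF_J^T$, where
\[
F_J=[e_l,\ \pm p_J],\qquad T_J=\frac1\nu\begin{pmatrix}\sigma_J-1&\sigma_J\\ \sigma_J&\sigma_J\end{pmatrix}.
\]
The matrix $O=F_J^TF_{J'}$ is $\operatorname{diag}(1,x)$ for equal signs and $\operatorname{diag}(1,-x)$ for opposite signs. The determinant for the first block is $\det(I_2-T_JOT_{J'}O)$. It equals $1-y-z$ for equal signs and $1-y+z$ for opposite signs, where
\[
y=\frac{(\sigma_J-1)(\sigma_{J'}-1)+(1-\nu^{-2})\sigma_J\sigma_{J'}x^2}{\nu^2},\qquad z=\frac{2\sigma_J\sigma_{J'}x}{\nu^2}.
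\]
Since $k\beta\le c_1$, we have $0\le y\le C\beta^2/\nu^2$, and $y,|z|\le1/8$. The isolated vertices contribute a factor that does not depend on the signs:
\[
\pi=\Big(1-\frac{(\omega_J-\omega_0)(\omega_{J'}-\omega_0)}{(\omega_0+b)^2}\Big)^{-n(m-m_1)/2}\le e^{Cn\beta^2/\nu^2}.
\]
Therefore, for small $c_1$,
\begin{equation}\label{chi}
\int\frac{(dP_+-dP_-)^2}{dP_0}=2\,\E\Big[\pi\big\{(1-y-z)^{-n/2}-(1-y+z)^{-n/2}\big\}\Big]\le4L^{1/4}\,\E\big(e^{2n|z|}-1\big).
\end{equation}

\textbf{The overlap.} We have $x=\beta^2\mathbf 1_J^TQ\mathbf 1_{J'}$, where
\[
Q=\nu R(R+bI)^{-1}R=(I-\beta H_0)^{-1}\big(I-\tfrac b\nu\beta H_0\big)^{-1}=\sum_{t\ge0}\gamma_t\beta^tH_0^t,\qquad0\le\gamma_t\le t+1 .
\]
Only even powers connect hubs to hubs, and at most $(kd)^t$ walks of length $2t$ leave a given hub. So the block of $Q$ on the hubs has absolute row and column sums at most $\sum_t(2t+1)16^{-t}\le2$.

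Given $J'$, put $q_i=\frac12\sum_{j\in J'}|Q_{ij}|$ for each hub $i$. Then $0\le q_i\le1$ and $\sum_iq_i\le k$. For small $c_1$ we also have $2n|z|\le\frac14(\log L)\sum_{i\in J}q_i$. By convexity, $L^{q_i/4}\le1+L^{1/4}q_i$. The choices in different groups are independent, and each hub is chosen with probability at most $2/s$. Hence
\[
\E e^{2n|z|}\le\exp\big(2kL^{1/4}/s\big)\le\exp\big(kdL^{1/4}/N\big)\le\exp\big(9L^{-3/4}\big).
\]
Thus \eqref{chi} is at most $CL^{-1/2}\le1/4$. By Cauchy--Schwarz, $\int|dP_+-dP_-|\le1/2$, as required. \qed

\subsection{Part (ii)}
For $\Theta,\Theta'\in\mathcal F$, the row covariances have spectra in $[\nu/2,2\nu]$. So the Kullback--Leibler divergence between the two laws of $X$ is at most $Cn\norm{\Theta-\Theta'}_F^2/\nu^2$.

Suppose that $N\ge8$ matrices in $\mathcal F$ have pairwise distances of order $h$ in both the operator and the Frobenius norm, and that $h\le c\nu\sqrt{\log N/n}$. By Fano's inequality \cite[Chapter 2]{Tsy}, for one of them the error is at least $ch$ with probability at least $1/4$. We construct two such families, with a small absolute constant $c_2\le1/16$.

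First let $h=c_2\nu\sqrt{\log m/n}$. Take the $m$ diagonal matrices $\Theta^{-1}$ that have one diagonal entry $1+h$ and all others $1-h/(m-1)$. This family settles the case $d\le\log m$.

Now let $d>\log m$, so that $d$ is large, and let $h=c_2\nu\sqrt{d/n}\le1/16$. By the Varshamov--Gilbert bound, there are $e^{cd}$ vectors $\xi\in\{\pm1\}^{\lfloor d/2\rfloor}$ with pairwise Hamming distances at least $cd$. Fix a star with $\lfloor d/2\rfloor$ pairs of leaves. Let $\Theta$ have unit diagonal on the star, and give the two edges of the $l$th pair the weights
\[
(1/8+\xi_lh)/\sqrt d\qquad\text{and}\qquad(1/8-\xi_lh)/\sqrt d .
\]
All weights are at least $1/(16\sqrt d)$. The length of the weight vector is at most $3/16$ and does not depend on $\xi$. Neither, then, does the spectrum of the star block. So one common variance for the remaining isolated vertices puts all these matrices in $\mathcal F$. Their pairwise differences have rank two and Frobenius norm of order $h$, which completes the proof. \qed

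\end{document}
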